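\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\title{The Price of Never Erasing:\\ A Birthday Bound for Reservoir Memory Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reservoir memory machines equip an echo state network with memory rows that are written on
first access and never erased. We ask how much such rows shorten the input window that the
reservoir has to resolve. For tracking a rapidly mixing permutation automaton with $N$ states
and few short cycles on random inputs, we show that $L$ rows reduce the window to
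$N/\sqrt{L}+\sqrt{N}$ and no further, whereas $L$ erasable rows reduce it to $N/L+\sqrt{N}$.
Hence, $L$ write-once rows are worth $\sqrt{L}$ erasable ones. Both laws hold up to
logarithmic factors for the word problem of every finite group and for almost all permutation
automata over a fixed alphabet. The lower bound covers every address classifier and rests on a
birthday bound for arbitrarily dependent random sequences.
\end{abstract}

\section{Introduction}

Reservoir memory machines (RMMs) are echo state networks \citep{ESN} with an external memory
of an unusual kind \citep{RMM2}. The first visit to a row stores the reservoir state, every
later visit replaces the reservoir state by the stored one, and nothing is erased. This design
is much easier to train than a differentiable neural computer \citep{DNC}. It also suffices to
simulate any Moore machine with $N$ states, given $N$ rows and a reservoir that tells apart
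all words of length up to $N$ \citep[Theorem~2]{RMM2}. However, the second requirement is
expensive. A contractive reservoir represents an input from $k$ steps ago by a signal that is
exponentially small in $k$. We call the number of steps that must be resolved the
\emph{horizon}.

In this work, we ask how much horizon a memory row saves, and whether it would save more if
it could be erased. We study this question for state tracking on random inputs.

The answer has a simple explanation. A machine with horizon $k$ has to restore a stored state
about once in $k$ steps. It may do so only when the automaton is back in the corresponding
state, so it needs about $N/k$ rows that it can return to. With erasing, that is the whole
cost. Without erasing, the machine must keep finding empty rows. But restoring a state also
makes it forget which rows it has filled since. It can pick rows at random, and then it
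collides with itself after $\sqrt{L}$ writes. This suggests $N/k\lesssim\sqrt{L}$. Our main
task is to prove that no addressing scheme does substantially better, even though addresses
may depend on the past in any way.

In particular, we contribute the following, where bounds are stated up to logarithmic factors.
\begin{itemize}
\item We construct RMMs with horizon $N/\sqrt{L}+\sqrt{N}$.
\item We prove a matching lower bound for all reservoirs and all address classifiers.
\item We show that the optimal horizon with erasable rows is $N/L+\sqrt{N}$, so that never
erasing squares the number of rows needed.
\end{itemize}

\section{Background and Related Work}

\subsection{Reservoir Memory Machines}

Let $\Sigma$ be a finite alphabet of one-hot vectors. A reservoir consists of an initial state
$h_0\in\mathbb{R}^n$ and an update $f(x,h)=\sigma(Ux+Wh+b)$. It is \emph{contractive} with
constant $C\in(0,1)$ if every map $f(x,\cdot)$ is $C$-Lipschitz. We write $F(w)$ for the state
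that the reservoir alone reaches on the word $w$.

An RMM adds $L$ initially empty rows, a classifier $c:\mathbb{R}^n\to\{0,\ldots,L\}$, and an
output function $g$. At time $t$ it computes $\tilde h_t=f(x_t,h_{t-1})$ and the address
$l=c(\tilde h_t)$. If $l=0$, then $h_t=\tilde h_t$. If row $l$ is empty, then $\tilde h_t$ is
written to it and $h_t=\tilde h_t$. Otherwise, $h_t$ is the content of row $l$. The output is
$g(h_t)$. If $c(h_0)\neq0$, then $h_0$ is written at time $0$. This is the standard RMM of
\citet{RMM2}. They mark an empty row by the zero vector; we assume that this mark is never
confused with a state.

For comparison, we define an \emph{erasable} RMM in the same way, except that $c$ returns one
of the commands `ignore the memory', `overwrite row $l$', or `read row $l$'. Reading an empty
row has no effect.

Without memory, contractive networks behave like machines that see a finite input window
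\citep{DMM}. An earlier RMM stored inputs instead of states \citep{RMM1}, and a later variant
uses a stack \citep{RSM}. We are not aware of a lower bound that trades rows against horizon
for any of these models.

\subsection{State Tracking}

A \emph{permutation machine} $\A$ has a set $Q$ of $N\geq2$ states, a start state $q_0$, and a
permutation of $Q$ for each letter. We write $\Delta(q,w)$ for the state reached from $q$ on
$w$, and $\Delta(w)=\Delta(q_0,w)$. Throughout, the inputs $x_1,x_2,\ldots$ are independent
and uniform, $q_t=\Delta(x_1\cdots x_t)$, and $\F_t$ is the $\sigma$-field of the first $t$
inputs. A machine \emph{tracks $\A$ up to time $T$} if $g(h_t)=q_t$ for all $0\leq t\leq T$.

The standard example is the running product in a finite group \citep{Liu,Illusion}. Known
limits for this task mostly concern the circuit complexity of an architecture
\citep{Illusion,Parallel}. \citet{Song} determines the context length needed for forecasting
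long-memory processes. Neither line of work treats an external memory of reservoir states.

\subsection{Collisions and Intersections}

Our constructions adapt two devices from cycle finding, namely distinguished points
\citep{VOW} and regularly spaced checkpoints \citep{SSY}. There, the algorithm keeps its
working state when it consults memory, whereas an RMM loses it. A similar effect is known in
cryptography, where restoring a snapshot of a virtual machine causes reuse of values that
should be fresh \citep{Reset}.

Our lower bound borrows the idea of controlling intersections of two random paths by the
Euclidean norm of their visiting probabilities \citep{Salisbury,LPS}. Those results concern
Markov chains. They do not apply here, because addresses are not Markovian and because the
visits that we count are selected by the future of the path.

\section{Method}

We first describe the machines in terms of words and give the upper bounds. Then, we prove the
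lower bound for erasable memory, a general birthday bound, and finally the lower bound for
write-once memory. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, $\log$ has
base $2$, and $L,T\geq2$.

\subsection{Traces and Horizons}

Every state of an RMM is the reservoir's encoding of some word. Therefore, the machine is
determined by the maps $a(w)=c(F(w))$ and $\hat q(w)=g(F(w))$.

\begin{dfn}[Traces and recalls]
Let $v_0$ be the empty word and $\tilde v_t=v_{t-1}x_t$. A write at time $t$ stores the word
$\tilde v_t$ (or $v_0$ if $t=0$). The \emph{trace} $v_t$ is the stored word if an occupied row
is read, and $\tilde v_t$ otherwise. Time $t$ is a \emph{recall} if $v_t\neq\tilde v_t$. Its
\emph{origin} is the time $u$ at which the row was last written, so that $v_t=v_u$. The recall
is \emph{valid} if $q_t=q_u$.
\end{dfn}

By induction, $h_t=F(v_t)$, and $\Delta(v_t)=q_t$ as long as all recalls are valid. If the
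machine tracks $\A$, then all recalls are valid, because $q_t=\hat q(v_t)=\hat q(v_u)=q_u$.

\begin{dfn}[Horizon]
A machine has \emph{horizon} $k\geq1$ if $a(vw)=a(w)$ and $\hat q(vw)=\hat q(w)$ whenever
$|w|=k$. We denote by $k(L,T)$ the least horizon of an RMM with $L$ rows that tracks $\A$ up
to time $T$ with probability at least $1/2$. We define $k_e(L,T)$ likewise for erasable RMMs.
\end{dfn}

Any pair $(a,\hat q)$ with horizon $k$ can be realized on a contractive reservoir. Take the
delay line with state $(1,x_t,Cx_{t-1},\ldots,C^{k-1}x_{t-k+1})$, where missing inputs are
zero. Its states are at least $C^{k-1}$ apart, so nearest neighbor classifiers implement $c$
and $g$ with margin $C^{k-1}/3$.

Conversely, consider any contractive reservoir and let $D=\sup_w\lVert F(w)-h_0\rVert$.
Suppose the outputs are correct with margin $C^kD$, meaning that $g=q_t$ on the closed ball
of this radius around $h_t$. Since $\lVert F(vw)-F(w)\rVert\leq C^kD$ for $|w|=k$, they stay
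correct if we apply $\hat q$ only to the last $k$ letters of the trace. Our lower bounds hold
for arbitrary maps $a$ and use the horizon of $\hat q$ only. So they are also bounds on the
margin of every contractive RMM, regardless of its number of neurons.

Next, we specify the automata that we consider.

\begin{dfn}[Mixing machines]
Let $w,w'$ be independent uniform words of length $2s$. Let $\eta(q)$ be the probability that
some prefix of $w$ and some different prefix of $w'$ lead from $q$ to the same state, where
empty prefixes are allowed. A permutation machine is \emph{$s$-mixing} if
\begin{enumerate}
\item[(M1)] a uniform word of length $s$ leads from any state to any state with probability
between $1/(2N)$ and $2/N$, and
\item[(M2)] $\sum_q\eta(q)\leq8s^5$.
\end{enumerate}
\end{dfn}

Condition (M2) says that short cycles are rare. Section~\ref{sec:tasks} shows that $s=1$ for
groups and $s=O(\log N)$ for random machines. From now on, $\A$ is $s$-mixing. This implies
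$|\Sigma|\geq2$ and
\begin{equation}\label{eq:mix}
\Pb(q_t=q\mid\F_u)\leq\frac2N\quad(t\geq u+s),\qquad\qquad
\E\,\eta(q_u)\leq\frac{16s^5}{N}\quad(u\geq s).
\end{equation}

\subsection{Upper Bounds}

Let $\bar s=1$ if one random letter leads from every state to a uniform state, and let
$\bar s=s\lceil\log 8T\rceil$ otherwise. We use two classical facts. The edges by which a
simple random walk first enters the vertices of a finite connected graph form a uniform
spanning tree \citep{Aldous,Broder}. The expected height of a uniform labelled tree on $\ell$
vertices, measured from a fixed vertex, is $O(\sqrt\ell)$ \citep{RS}.

\begin{thm}\label{thm:upper}
Let $\ell=\min\{L,N\}$. Then,
\[
k(L,T)=O\Big(\bar s\,\Big(\frac{N}{\sqrt\ell}+\frac N\ell\log T\Big)\Big)
\qquad\text{and}\qquad
k_e(L,T)=O\Big(\bar s\,\Big(\frac NL+\sqrt N\Big)\log T\Big).
\]
\begin{proof}
We describe machines with $\hat q=\Delta$ that make only valid recalls. If we apply $a$ and
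$\hat q$ only to the last $k$ letters, the run is unchanged as long as $|\tilde v_t|\leq k$.
So it suffices to bound these lengths.

Both machines access memory only at words whose length is a multiple of $\bar s$, and we
measure time and length in units of $\bar s$. By (M1) and stationarity of the uniform
distribution, $js$ random letters bring any state within total variation distance $2^{-j}$ of
uniform. At a cost of $1/8$ in probability, we may therefore assume that the states at
successive units are independent and uniform.

\emph{Write-once memory.} Choose $\ell$ states including $q_0$, call them landmarks, and give
each a row. Let $a(w)$ be the row of $\Delta(w)$ if this is a landmark, and $0$ otherwise. The
successive landmarks visited are independent and uniform. The gaps between visits are
independent of them and of each other, and are geometric with parameter $p=\ell/N$.

The word stored for a landmark is the word stored for the landmark that preceded its first
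visit, extended by one gap. These predecessor edges form a uniform tree on the landmarks. With
probability at least $7/8$, its height is at most some $H=O(\sqrt\ell)$. Condition on such a
landmark sequence. During the $i$th gap, $|\tilde v_t|$ is then bounded by the sum of a fixed
set of at most $H+1$ gaps. A gap $G$ is stochastically dominated by $1+E/p$ with $E$ standard
exponential, so $\E e^{pG/2}\leq4$. Hence, one of the first $T$ sums exceeds $\kappa$ with
probability at most $T4^{H+1}e^{-p\kappa/2}$. This is at most $1/8$ for some
$\kappa=O((H+\log T)/p)$.

\emph{Erasable memory.} Let $\mu=\min\{\lfloor L/2\rfloor,\lceil\sqrt N\rceil\}$ and
$d=\lceil N\ln(4T)/\mu^2\rceil$. For $1\leq j\leq2\mu$, the $j$th checkpoint of a word is its
prefix of length $jd$. At a word $w$, read row $j$ if the $j$th checkpoint is a proper prefix
with the same state as $w$. Otherwise, overwrite row $j$ if $|w|=jd$. By induction, the
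checkpoints of the trace have distinct states and are held in their rows.

Suppose the trace reaches length $2\mu d$, and consider the last earlier time at which its
length was $\mu d$. The next $\mu d$ states all avoided the states of the first $\mu$
checkpoints. A union bound over this time gives probability at most
$T(1-\mu/N)^{\mu d}\leq1/4$. Finally, $2\mu d=O((N/L+\sqrt N)\log T)$.
\end{proof}
\end{thm}

\subsection{A Lower Bound for Erasable Memory}

Both lower bounds count recalls. Fix a machine with horizon $k$ and an integer $R\geq s$, and
let
\[
T_0=s+Rk\leq2Rk .
\]
Let $t_1<t_2<\cdots$ be the recalls and $t_0=0$. Let $V$ be the number of $i\in\{1,\ldots,R\}$
such that $t_i\leq T_0$ and $t_1,\ldots,t_i$ are valid. We call a valid recall $t$ with origin
$u$ \emph{short} if $u<s$ or $t\leq u+2s$, and \emph{long} otherwise.

\begin{lma}\label{lma:basic}
For both kinds of memory, the following holds.

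a) The machine tracks $\A$ up to time $T_0$ with probability at most $\E V/R+2R/N$.

b) The expected number of short recalls up to time $2T_0$ is $O(s+s^6T_0/N)$.
\begin{proof}
a) Split $(s,T_0]$ into $R$ blocks of length $k$. If a block $(t,t+k]$ with input $w$ contains
no recall, its last output is $\hat q(w)$. Since $w$ permutes $Q$, this is correct for at most
one value of $q_t$. By \eqref{eq:mix}, $q_t$ takes this value with probability at most $2/N$.
If the machine tracks $\A$ and every block contains a recall, then $V=R$.

b) There are fewer than $2s$ recalls before time $2s$. At any later time, $q_t$ lies in
$\{q_0,\ldots,q_{s-1}\}$ with probability at most $2s/N$. For $u\geq s$, the expected number
of $t\in(u,u+2s]$ with $q_t=q_u$ is at most $2s\,\E\,\eta(q_u)\leq32s^6/N$.
\end{proof}
\end{lma}

\begin{thm}\label{thm:erasable}
For $T\geq N$, both $k_e(L,T)$ and $k(L,T)$ are $\Omega\big(s^{-6}(N/L+\sqrt N)\big)$.
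\begin{proof}
A long recall at $t\leq T_0$ requires $q_t$ to be one of at most $\min\{L,T_0\}$ states that
are known at time $t-s$. Hence,
$\E V\leq O(s+s^6T_0/N)+2T_0\min\{L,T_0\}/N$. Let $R$ be a sufficiently large constant
multiple of $s$. If $T_0>N$, we are done. Otherwise, Lemma~\ref{lma:basic} gives
\[
\frac12\leq\frac14+O\Big(\frac{s^6k}{N}+\frac{k\min\{L,sk\}}{N}\Big).
\]
So either $k=\Omega(N/s^6)$, or both $k=\Omega(N/L)$ and $k=\Omega(\sqrt{N/s})$.
\end{proof}
\end{thm}

\subsection{A Birthday Bound for Dependent Sequences}

Returning to a stored word is dangerous if a new continuation of that word is likely to run
into rows that the old continuation has filled. We now show that only $O(\sqrt L)$ stored
words can escape this danger. The statement does not involve $\A$.

Give every word $w$ of length at most $T_0$ a label $\lambda(w)\in\{0,\ldots,L\}$, such that
the nonzero labels of the prefixes of any word are distinct. We call $w$ \emph{labelled} if
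$\lambda(w)\neq0$, and write $\preceq$ for the prefix order. A \emph{descent} from a word $r$
is the chain of words obtained by appending random letters up to length $T_0$. A
\emph{stopping word} is the word reached at a stopping time of the descent. Let
\[
j=\lceil\log(2L^3)\rceil\qquad\text{and}\qquad\varepsilon=\frac1{32j}.
\]

\begin{dfn}[Safe words]
Two different words \emph{clash} if they have the same nonzero label. A labelled word
$v\preceq z$ is \emph{safe at $z$} if, with probability at least $1-\varepsilon$, no word of a
descent from $v$ clashes with a word strictly between $v$ and $z$. Let $M(r,z)$ be the set of
labels of the words $v$ with $r\prec v\preceq z$ that are safe at $z$.
\end{dfn}

A word that is safe at $z$ is safe at all words between itself and $z$. Therefore,
\begin{equation}\label{eq:sub}
M(r,z)\subseteq M(r,y)\cup M(y,z)\qquad\text{for }r\preceq y\preceq z.
\end{equation}

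\begin{lma}\label{lma:birthday}
For every word $r$ and every stopping word $\tau$ of a descent from $r$, we have
$\E|M(r,\tau)|\leq5\sqrt L$.
\begin{proof}
Define $p_{r,\tau}\in[0,1]^L$ by $p_{r,\tau}(l)=\Pb(l\in M(r,\tau))$. Let $\Phi$ be the maximum
of $\lVert p_{r,\tau}\rVert_2^2$ over the finitely many pairs $(r,\tau)$. By the
Cauchy--Schwarz inequality, it suffices to show $\Phi\leq24$. We may assume $\Phi\geq1$. For a
vector $\psi$ and a set $A$, we write $\psi(A)=\sum_{l\in A}\psi(l)$.

\emph{Step 1: A tail bound.} Let $\psi\in[0,1]^L$ with $\lVert\psi\rVert_2^2\leq\Phi$. We claim
that, along a descent from any $r$ and for every integer $i\geq0$,
\begin{equation}\label{eq:tail}
\Pb\big(\max_z\psi(M(r,z))\geq3i\Phi\big)\leq2^{-i}.
\end{equation}
We use the stopping argument of \citet{JN}. Stop at the first $y$ with
$\psi(M(r,y))\geq2\Phi$, or at the end if there is none. The stopped value has mean at most
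$\Phi$ by Cauchy--Schwarz, so $y$ exists with probability at most $1/2$. The value grows by at
most $1$ per letter, so it is at most $3\Phi$ at $y$. By \eqref{eq:sub}, reaching $3i\Phi$
requires the descent from $y$ to reach $3(i-1)\Phi$. Induction on $i$ proves \eqref{eq:tail}.

\emph{Step 2: Visiting probabilities rarely drop.} Fix a maximizing pair $(r,\tau)$. From now
on, we stop all descents by the rule $\tau$. Let $X$ be the descent from $r$ and
$M=M(r,\tau)$. For each word $v$ that $X$ can reach, let $\varphi_v=p_{v,\tau}$, and let
$\varphi=\varphi_r$. Then, $\lVert\varphi_v\rVert_2^2\leq\lVert\varphi\rVert_2^2=\Phi$.

Let $M'$ consist of those $l\in M$ for which $\varphi_v(l)\geq\varphi(l)/2$ at all words $v$
of $X$ strictly before the word labelled $l$. Conditioning on the first $v$ with
$\varphi_v(l)<\varphi(l)/2$ gives $\Pb(l\in M\setminus M')\leq\varphi(l)/2$. Hence,
\begin{equation}\label{eq:mass}
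\E\,\varphi(M')\geq\Phi/2 .
\end{equation}

\emph{Step 3: Large overlaps are rare.} For a labelled word $v$ on $X$, let $X'$ be an
independent descent from $v$. Let $Z_v$ be the conditional probability, given $X$, that $X'$
contains a labelled word $v'$ with $\varphi_{v'}(M(v,\tau))>3j\Phi$. Here, $M(v,\tau)$ refers
to $X$. Given $v$ and $X'$, the rest of $X$ is a descent from $v$, so \eqref{eq:tail} applies
with $\psi=\varphi_{v'}$. Each of $X$ and $X'$ contains at most $L$ labelled words. Thus, the
sum $Z$ of all $Z_v$ satisfies $\E Z\leq L^22^{-j}\leq1/(2L)$.

\emph{Step 4: Using safety.} Fix $X$ with $M\neq\emptyset$. Let $v$ be its first word with a
label in $M$, and let $A=M(v,\tau)=M\setminus\{\lambda(v)\}$. By the definition of $M'$,
\[
\varphi_v(A)\geq(\varphi(M')-1)/2 .
\]
On the other hand, $\varphi_v(A)=\E|M(v,\tau')\cap A|$, where $\tau'$ ends an independent
descent $X'$ from $v$. A label in this intersection is of one of three kinds. It may belong to
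a word after $v$ that $X'$ shares with $X$; the expected number of these is at most
$\sum_{i\geq1}2^{-i}=1$. It may be the label of the last word $\tau$ of $X$. Or it belongs to
a word of $X'$ that clashes with a word strictly between $v$ and $\tau$.

Let $B$ be the event that $X'$ contains such a clashing word, and let $v'$ be the first one.
Since $v$ is safe at $\tau$, we have $\Pb(B)\leq\varepsilon$. Conditioning on $v'$ and using
$1+|A|\leq L$ gives
\[
\varphi_v(A)\leq2+\E\big[1_B\,(1+\varphi_{v'}(A))\big]
\leq2+\varepsilon(1+3j\Phi)+LZ_v .
\]
So $(\varphi(M')-1)/2\leq2+\Phi/8+LZ$, and this also holds if $M=\emptyset$. Averaging over
$X$ and using \eqref{eq:mass} yields $\Phi/4-1/2\leq2+\Phi/8+1/2$, that is, $\Phi\leq24$.
\end{proof}
\end{lma}

\subsection{A Lower Bound for Write-Once Memory}

Now, consider a write-once RMM. Call a word \emph{simple} if the nonzero addresses of its
prefixes are distinct. If $u$ is not a recall and $a(v_u)\neq0$, then row $a(v_u)$ holds $v_u$
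from time $u$ on. Every prefix of a trace is such a word $v_u$ or has address $0$, so all
traces are simple. We call a recall $t$ \emph{sideways} if $\tilde v_t$ is simple as well. It
reads a row that the current trace has no record of.

We will see that returning to an unsafe word provokes a sideways recall. Such recalls can be
valid, as in the landmark construction. However, the next lemma shows that they are rare
before time $N/\sqrt L$.

We call a time $t\leq2T_0$ \emph{active} if at most $R$ recalls happen before $t$ and all of
them are valid. This is determined by $\F_{t-1}$, and there are at most $R+1$ active recalls.
\emph{Excursion $e$} is the time interval $(t_e,t_{e+1}]$. Let
\[
\theta=\frac{T_0\sqrt L}{N},\qquad\qquad
K=\begin{cases}4&\text{if }s=1,\\2+2s(R+1)&\text{otherwise.}\end{cases}
\]

\begin{lma}\label{lma:sideways}
If $\theta\leq1$, the expected number of active sideways recalls is $O(S)$, where
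\[
S=s+K\theta^2+(s^6+Rs^2\log L)\,T_0/N .
\]
\begin{proof}
At most one active recall is invalid. Lemma~\ref{lma:basic} covers the short recalls and the
recalls that directly follow a short one. Every other active recall is long. We call it
\emph{early} if the previous recall is fewer than $s$ steps back, and \emph{late} otherwise.
For $s=1$, there are no early recalls and Step~1 can be skipped.

\emph{Step 1: Early recalls.} For active write times $u,u'\geq s$, let $\pi(u,u')$ be the
probability that a fresh random word of length $s-1$ has a prefix $y$ with
$\Delta(q_u,y)=q_{u'}$ and $v_uy\neq v_{u'}$. Suppose an early recall with origin $u'$ follows
the recall $t$ with origin $u$. Both are long, so $u,u'<t-s$. Further, $q_t=q_u$, and the input
after $t$ starts with such a word $y$. Conditioning on $\F_{t-s}$ and summing over $t$ bounds
the expected number of early recalls by $(4T_0/N)\,\E\sum_{u,u'}\pi(u,u')$. We split this sum
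into three parts.

First, let $|u-u'|\geq s$. We have $\pi(u,u')\leq\sum_{i<s}P^i(q_u,q_{u'})$, where $P$ is the
transition matrix of $(q_t)$. Since $P$ is doubly stochastic, \eqref{eq:mix} bounds the mean of
this sum by $2s/N$, given the past at the earlier time. There are at most $L$ write times and
$2T_0$ choices for the later time. These pairs contribute $O(sLT_0/N)$.

Second, there are $O(Rs^2)$ pairs with $|u-u'|<s$ and a recall in between.

Third, let $|u-u'|<s$ with no recall in between, and let $y'$ be the input between the two
times. If $u\leq u'$, then $v_{u'}=v_uy'$, so $y$ and $y'$ are different words that lead from
$q_u$ to the same state. If $u'<u$, then $y'y$ is a nonempty word that leads from $q_{u'}$ to
itself. Each such pair contributes at most $\E\,\eta(q_{\min\{u,u'\}})$, for a total of
$O(s^6T_0/N)$.

Since $T_0\leq N$ and $s\leq K$, the early recalls contribute $O(S)$.

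\emph{Step 2: Late recalls of frequently addressed rows.} For a late recall $t$, the time
$t-s+1$ is active, the row is already occupied at time $t-s$, and $\tilde v_t=vw$, where
$v=v_{t-s}$ and $w=x_{t-s+1}\cdots x_t$. Call row $l$ \emph{heavy} for $v$ if $a(vw)=l$ with
probability at least $K/N$ over $w$, and \emph{light} otherwise. For $s\leq t\leq2T_0$, let
$n_t$ be the number of rows that are occupied at time $t-s$ and heavy for $v_{t-s}$. Set
$n_t=0$ if $t-s+1$ is not active. By \eqref{eq:mix}, heavy rows account for at most
$(2/N)\sum_t\E n_t$ late recalls in expectation.

Take a row $l$ counted by $n_t$, written at time $u$. Given $\F_{t-s}$, we have $a(vw)=l$ and
$q_t\neq q_u$ with probability at least $(K-2)/N$. These events are disjoint for different
rows. Each implies $vw\neq v_u$, because the two words lead to different states. So each
forces an active recall in $(t-s,t]$, which is invalid if $s=1$. Therefore,
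$\frac{K-2}{N}\sum_t\E n_t$ is at most $s(R+1)$, and at most $1$ if $s=1$. By the choice of
$K$, heavy rows contribute at most $1$.

\emph{Step 3: Late recalls of light rows.} For a word $v$ and a uniform $w\in\Sigma^s$, let
\[
\omega_v(q)=\tfrac N2\,\Pb\big(a(vw)\text{ is a light row for }v\text{ and }\Delta(vw)=q\big).
\]
Then, $0\leq\omega_v\leq1$ and $\sum_q\omega_v(q)\leq KL/2$. Let $J_t$ be the set of times
whose letters make up $v_t$. That is, $J_0=\emptyset$, $J_t=J_u$ at a recall with origin $u$,
and $J_t=J_{t-1}\cup\{t\}$ otherwise. Define
\[
Y_t=\sum_{u\in[1,t]\setminus J_t}\omega_{v_t}(q_u)
\]
if $t+1$ is active, and $Y_t=0$ otherwise. The origin $u$ of a late sideways recall $t+s$ is
not in $J_t$, since $v_u$ would otherwise be a proper prefix of $\tilde v_{t+s}$ with the same
address. So the remaining recalls contribute at most $(2/N)\sum_t\E Y_t$.

The states $q_u$ in $Y_t$ are not independent of $v_t$, because the machine chooses $J_t$. We
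handle this by a union bound. Suppose there are $i\leq R$ recalls up to and including $t$. By
induction, $J_t$ consists of $(t_i,t]$ and an initial segment of each excursion $e<i$, which
is empty or ends with a write. Let $l_e$ be the row written there, or $0$ for an empty
segment. We call $(l_0,\ldots,l_{i-1})$ the \emph{code} of $t$. There are at most
$(L+1)^{R+1}$ codes.

Fix a code, and generate the input from two independent random streams of \emph{kept} and
\emph{discarded} letters. At a time in excursion $e$, use the next kept letter if $e\geq i$,
or if $l_e\neq0$ and row $l_e$ is still empty. Otherwise, use the next discarded letter. This
choice depends only on the past, so the input has the correct distribution. The discarded
times form at most $R$ intervals. If $t$ has the fixed code, then $J_t$ is the set of kept
times up to $t$. Hence, $v_t$ is a prefix of the kept stream, and different such $t$ give
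different lengths.

Fix also a length below $2T_0$, condition on the kept stream, and let $v$ be its prefix of this
length. Let $d_1,d_2,\ldots$ be the discarded stream. Let $p_m$ be the state of $\A$ just
before $d_m$ is read, or $q_0$ if $d_m$ is not read by time $2T_0$. It is determined by
$d_1,\ldots,d_{m-1}$. Put $\xi_m=\omega_v(\Delta(p_m,d_m\cdots d_{m+s-1}))$. Apart from the
first $s-1$ times of each discarded interval, the terms of $Y_t$ are distinct terms $\xi_m$.
So the time $t$ with this code and length, if it exists, has
\[
Y_t\leq Rs+\sum_{m\leq2T_0}\xi_m .
\]
By (M1), $\xi_m$ has mean at most $KL/N$ given $d_1,\ldots,d_{m-1}$. We apply $e^x\leq1+2x$
on $[0,1]$ successively within each residue class of $m$ modulo $s$, and H\"older's inequality
across the classes. This gives
$\E\exp(\sum_m\xi_m/s)\leq\exp(4T_0KL/(sN))$. Let
\[
\beta=Rs+4T_0KL/N+s(R+1)\ln(L+1).
\]
Since $x_+\leq se^{x/s}$, this code and length contribute at most $s(L+1)^{-(R+1)}$ to
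$\E\sum_t(Y_t-\beta)_+$. Summing over codes and lengths yields
$\sum_t\E Y_t\leq2T_0(\beta+s)$. So light rows contribute at most $4T_0(\beta+s)/N=O(S)$.
\end{proof}
\end{lma}

We can now combine both lemmas into our main result.

\begin{thm}\label{thm:main}
There is a constant $c_0$ such that the following holds for $2\leq L\leq N$. If an RMM with
$L$ rows and horizon $k$ tracks $\A$ up to time $\min\{N,\,c_0sk\log L\}$ with probability at
least $1/2$, then
\[
k=\Omega\Big(\frac{N}{s^6\sqrt L\,\log^{3/2}L}\Big),
\qquad\text{and}\qquad
k=\Omega\Big(\frac{N}{\sqrt L\,\log L}\Big)\quad\text{if }s=1 .
\]
In particular, these bounds hold for $k(L,T)$ whenever $T\geq N$.
\begin{proof}
Let $R=\lceil c_1s\log L\rceil$ for a large constant $c_1$, and choose $c_0$ such that
$T_0\leq c_0sk\log L$. Since $T_0\leq2Rk$, it suffices to show
$\theta=\Omega(s^{-5}\log^{-1/2}L)$, and $\theta=\Omega(1)$ if $s=1$. So we may assume
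$\theta\leq1$, which implies $T_0\leq N$.

Label a word $w$ by $a(w)$ if it is simple, and by $0$ otherwise. For $t_e\leq t\leq T_0$, let
\[
z_e(t)=v_{t_e}\,x_{t_e+1}\cdots x_{\min\{t,\,t_{e+1}\}} .
\]
Given $\F_{t_e}$, this is a stopping word of a descent from $v_{t_e}$. Call a row that was
written at a time $u\leq t$ in excursion $e$ \emph{safe at time $t$} if $v_u$ is safe at
$z_e(t)$. By Lemma~\ref{lma:birthday}, the excursions $e<R$ provide at most $5R\sqrt L$ such
rows in expectation.

We split the recalls $t$ counted by $V$ into three classes. The short ones contribute $O(S)$
by Lemma~\ref{lma:basic}. The long ones whose row is safe at time $t-s$ contribute at most
$T_0\cdot(2/N)\cdot5R\sqrt L=10R\theta$ by \eqref{eq:mix}.

Now, let $t$ be a long recall whose row is not safe at time $t-s$. Let $u$ be its origin, in
excursion $e$. Given $\F_t$, the next inputs define a descent from $v_t=v_u$. With probability
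greater than $\varepsilon$, it contains a word $w$ that clashes with a word $y$ strictly
between $v_u$ and $z_e(t-s)$. The word $y$ was the trace at a time that was not a recall, so
row $a(w)=a(y)$ holds $y\neq w$. Hence, the next recall $t'$ happens at the latest when $w$ is
reached, and $t'\leq2T_0$. The word $w$ is labelled and thus simple, and $\tilde v_{t'}$ is a
prefix of $w$. So $t'$ is an active sideways recall. Different $t$ give different $t'$. By
Lemma~\ref{lma:sideways}, the third class contributes $O(S/\varepsilon)=O(S\log L)$.

Thus, $\E V=O(R\theta+S\log L)$. We insert this into Lemma~\ref{lma:basic} and use
$R/N\leq T_0/N=\theta/\sqrt L$ as well as $\log^2L=O(\sqrt L)$. For large enough $c_1$, we
obtain
\[
\frac12\leq O\Big(\theta+\frac{S\log L}{R}\Big)
\leq\frac14+O\Big(s^5\theta+\frac{K\theta^2}{s}\Big).
\]
Finally, $K/s=O(s\log L)$ in general and $K=4$ if $s=1$, which gives the bounds on $\theta$.
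\end{proof}
\end{thm}

\section{Results for Benchmark Tasks}\label{sec:tasks}

We apply the bounds to two families of tasks.

\subsection{Group Word Problems}

Let $Q=\Sigma$ be a group of order $N$, and let $q_t=x_1\cdots x_t$. One random letter leads to
a uniform state, so (M1) holds with $s=\bar s=1$. Two words of length $2$ have eight pairs of
prefixes that are not both empty, and each pair has equal products with probability $1/N$.
This gives (M2). Table~\ref{tab:groups} collects the consequences. Its first line follows from
Lemma~\ref{lma:basic} with $R=1$.

\begin{table}[h]
\centering
\caption{The least horizon for a group of order $N>4$, with $T\geq N$ and
$\log^2T\leq L\leq N$.}
\label{tab:groups}
\medskip
\begin{tabular}{lcc}
\toprule
memory & lower bound & upper bound\\
\midrule
none & $T$ & $T$\\
$L$ write-once rows & $\Omega\big(N/(\sqrt L\log L)+\sqrt N\big)$ & $O\big(N/\sqrt L\big)$\\
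$L$ erasable rows & $\Omega\big(N/L+\sqrt N\big)$ & $O\big((N/L+\sqrt N)\log T\big)$\\
\bottomrule
\end{tabular}
\end{table}

For example, with $T=N$ and $\sqrt N$ rows, the horizon is $N^{3/4+o(1)}$ without erasing and
$N^{1/2+o(1)}$ with erasing. For $L=N$, the landmark construction assigns one row to every
state, as in Theorem~2 of \citet{RMM2}. On random inputs, that addressing needs horizon
$O(\sqrt N)$ instead of $N$, and no other addressing or number of rows improves this order.

The transition at horizon $N/\sqrt L$ is abrupt. A sufficiently large constant multiple of it
allows tracking for $2^{\sqrt L}$ steps. If $k$ is below a sufficiently small multiple of
$N/(\sqrt L\log L)$, then every RMM is more likely than not to err within $O(k\log L)$ steps.

\subsection{Random Permutation Machines}

The square root law does not depend on a large alphabet. We show this for a reversible version
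of the random automata that \citet{RMM2} use as a benchmark.

We need two results on the free group with $d$ generators. First, fix a noncommutative
polynomial and evaluate it on $d$ independent uniform $N\times N$ permutation matrices. Its
norm on the vectors with sum zero converges in probability to its norm in the regular
representation of the free group \citep[Theorem~3]{BC}. Second, a linear combination of
distinct reduced words of length $m$ has norm at most $m+1$ times the Euclidean norm of its
coefficients in that representation \citep{Haagerup}.

\begin{thm}
Fix $|\Sigma|=d\geq2$ and choose the $d$ permutations independently and uniformly. With
probability tending to $1$ as $N\to\infty$, the machine is $s$-mixing for
$s=10\lceil\log2N\rceil$. In that case, for all $L\geq2$ and $T\geq N$,
\[
k(L,T)=\frac N{\sqrt L}+\sqrt N\qquad\text{and}\qquad k_e(L,T)=\frac NL+\sqrt N
\]
up to factors polynomial in $\log T$.
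\begin{proof}
The transition matrix $P$ is the average of the permutation matrices. By the two results above,
the norm of $P^{10}$ on the vectors with sum zero converges in probability to a value of at
most $11d^{-5}<1/2$. So, with probability tending to $1$, all entries of $P^s$ are within
$2^{-s/10}\leq1/(2N)$ of $1/N$. This gives (M1).

Two different words of length at most $2s$ lead from $q$ to the same state only if a certain
nontrivial reduced word of length at most $4s$ fixes $q$. Follow this word from $q$ and reveal
the permutations step by step. Until a state repeats, every step reveals a new value, which is
a previously visited state with probability at most $4s/(N-4s)$. Hence, the mean of
$\sum_q\eta(q)$ is at most $N(2s+1)^2(4s)^2/(N-4s)=O(s^4)$. Markov's inequality gives (M2)
with probability $1-O(1/s)$.

The bounds now follow from Theorems~\ref{thm:upper}, \ref{thm:erasable}, and~\ref{thm:main},
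where Theorem~\ref{thm:erasable} supplies the lower bound on $k(L,T)$ for $L>N$.
\end{proof}
\end{thm}

\section{Conclusion}

We determined, up to logarithmic factors, how memory rows and reservoir horizon trade off when
a reservoir memory machine tracks a mixing automaton on random inputs. Write-once rows reduce
the horizon by the square root of their number, and erasable rows by their number, until both
reach $\sqrt N$. Since the lower bound holds for every address map, no training procedure can
close this gap. Separate read and overwrite commands do close it, and they still leave memory
access as a single classification problem.

Our bounds for groups leave a factor of $\log L$ open, which stems from the union bound in
Lemma~\ref{lma:birthday}. They also require the full state to be output at every step. We do
not know whether the same law holds for a single output bit, for automata with many short
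cycles, or for associative memory.

\end{document}
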